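# On the Price of Client Anonymity in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum, like other server optimizers in the FedOPT framework, uses client updates without knowing who sent them. We ask how far the guarantees of any such optimizer can be improved under partial participation. A server that is told the participants finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ rounds, however heterogeneous the clients are. We show that without this information the optimal exponent is 6.

(a) When $m$ of $n\ge 32m$ clients are sampled per round, every anonymous server needs $\epsilon^{-6+\mathcal O(m/n)}$ rounds. This holds even if the local losses differ only by linear terms. (b) A server that sorts and trims its aggregates needs only $\mathcal O(\epsilon^{-6})$ rounds. For fixed $m$ and logarithmically many clients, the bounds also match, up to logarithms, in heterogeneity, noise and the number of local steps. As a consequence, a published heterogeneity-free rate for server momentum is incorrect, and no other server rule attains it.

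## 1 Introduction

Many federated learning (FL) algorithms keep the local SGD routine of FedAvg (McMahan et al. 2017) and change only what the server does with the averaged update (Reddi et al. 2021). Sun et al. (2024) study a broad family of this kind, FedGM, which combines general momentum with stagewise schedules.

They give two bounds under uniform client sampling. In their Theorem 4.6, the data heterogeneity $\sigma_g$ enters the leading $T^{-1/2}$ term. In their Theorem 5.1, it enters only through a drift term, which a small local learning rate removes. The second bound would give $\mathcal O(\epsilon^{-4})$ rounds regardless of heterogeneity. Such guarantees are known for methods that store a vector per client (Karimireddy et al. 2020), but FedGM does not even use the identities of the participants.

Can any server optimizer achieve this? Existing work does not settle the question, for three reasons.

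(1) *Client sampling is not generic noise.* The lower bound of Arjevani et al. (2023) cannot be applied with $\sigma_g$ in place of the noise level. The clients are few and each is smooth, and a server can exploit this.

(2) *The known cost of anonymity is mild.* With exact local gradients, $\tilde{\mathcal O}(n^2)$ unlabeled samples recover the full gradient exactly (Arjevani et al. 2020). Anonymity then costs no power of $1/\epsilon$.

(3) *The role of local steps is unclear.* Sun et al. (2024, Remark 4.8) obtain a rate that worsens with the number $K$ of local steps, and leave the true dependence open.

We show that local noise and anonymity together change the exponent. Our contributions are as follows.

- We prove a lower bound for every randomized anonymous server, with unrestricted memory, iterates and learning rates. With at least logarithmically many clients per participant, the number of rounds is
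$$\tilde\Omega\left(\frac{LF}{m\epsilon^2}\min\left\{\frac{\sigma_g^2}{\epsilon^2},\frac{\sigma_l^4}{K^2\epsilon^4}\right\}\right),$$
where $L$ is the smoothness, $F$ the initial gap and $\sigma_l^2$ the local variance. Already 64 clients, sampled one at a time, rule out a heterogeneity-free $\epsilon^{-4}$ rate.
- We give a server that attains the $\epsilon^{-6}$ branch from aggregates alone, for every $n$ and $m$. Revealing the set of participants reduces its cost to $\mathcal O(\epsilon^{-4})$.

Section 2 sets up the model. Section 3 states the lower bound, and Section 4 gives the algorithm. Related work and proofs are in the Appendix.

## 2 Background: FedOPT with an Anonymous Server

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ under the assumptions of Sun et al. (2024). All parameters below are positive.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le F$.

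**Assumption 2 (Bounded Local Variance).** At any $x$, client $i$ can draw a fresh random vector $g$ with $\mathbb E g=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Assumption 3 (Bounded Global Variance).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

Assumption 2 is in the usual oracle form. Its two moment conditions are all that the proofs of Sun et al. use about stochastic gradients.

Fix $K\ge1$. Round $t$ proceeds as follows.

1. The server chooses a point $x_t$ and a local learning rate $\eta_l>0$, which may change between rounds.
2. A uniformly random set $\mathcal S_t$ of $m$ clients is drawn, independently of the past.
3. Each $i\in\mathcal S_t$ takes $K$ SGD steps from $x_t$ and returns $\Delta_t^i=x_t-x^i_{t,K}$.

An **anonymous server** sees the $m$ updates in uniformly random order and does not see $\mathcal S_t$. Its choices and its output $\hat x$ are arbitrary measurable functions of its observations, a random seed and the problem parameters, including $d$ and $\sigma_g$. This covers FedAvg, FedAdam, and FedGM with any schedule.

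Let $T^\star$ be the least number of rounds in which an anonymous server guarantees $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\ge2/3$ on every instance in every dimension. Write
$$\mathcal N\triangleq\frac{LF}{\epsilon^2},\qquad \Gamma\triangleq\min\left\{\frac{\sigma_g}{\epsilon},\frac{\sigma_l^2}{K\epsilon^2}\right\}.$$

## 3 A Lower Bound for Every Server Optimizer

### 3.1 A Two-Client Example

Let $d=m=K=1$, and suppose two clients return $+G$ and $-G$. The mean gradient is zero. Now let the second client return $+G$ with probability $q$. Its variance is at most $4qG^2$, and the mean gradient becomes $qG$.

A server that sees identities notices the change in about $1/q$ rounds. An anonymous server sees a coin of bias $q/2$ and needs about $1/q^2$ rounds. If $qG\approx\epsilon$ and $qG^2\approx\sigma_l^2$, these costs are $\sigma_l^2/\epsilon^2$ and $\sigma_l^4/\epsilon^4$.

The difficulty is to make the server pay the larger cost about $\mathcal N$ times. A few clients can conceal the gradient in only a few directions, whereas the usual hard functions need a new direction for each unit of progress. We therefore store a table of random keys in a low-dimensional concealed block. Each key opens one lock in a high-dimensional visible block, and a point can be stationary only if all locks are open.

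### 3.2 Main Result

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Let $\mathcal N,\Gamma\ge1$, let $k$ be an integer with $1\le k\le n/(8m)$, and put $\rho=\max\{\mathcal N,\Gamma\}^{1/k}$. Suppose $\mathcal N\ge C_0\rho^3$, $\Gamma\ge C_0k^2\rho^2$ and*
$$T\le\frac{\mathcal N\,\Gamma^2}{C_0\,m\,k^4\rho^7}.$$
*Then for every $T$-round anonymous server, some instance satisfying Assumptions 1–3 has $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\le1/3$. In this instance every $f_i-f$ is linear.*

**Corollary 3.2 (Fixed Number of Clients).** *Fix $L,F,\sigma_l,K,m,n$ with $k=\lfloor n/(8m)\rfloor\ge4$, and let $\sigma_g\ge\sigma_l^2/(K\epsilon)$. As $\epsilon\to0$,*
$$T^\star=\Omega\big(\epsilon^{-6+14/k}\big).$$

**Corollary 3.3 (Logarithmically Many Clients).** *Let $\Lambda=\lceil\log(\mathcal N\Gamma)\rceil$. For a universal constant $C$, if $\mathcal N\ge C$, $\Gamma\ge C\max\{1,\Lambda^2\}$ and $n\ge8m\Lambda$, then*
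$$T^\star\ge\frac{LF}{C\Lambda^4\,m\,\epsilon^2}\min\left\{\frac{\sigma_g^2}{\epsilon^2},\frac{\sigma_l^4}{K^2\epsilon^4}\right\}.$$

**Remark 3.4 (What Does This Mean for FedGM?).** Apply Theorem 5.1 of Sun et al. (2024) with one stage, no momentum, no delays and a common $K$. Every term containing $\sigma_g$ then carries a factor $\eta_l^2$. Choose the server learning rate $\eta$ so that $\eta\eta_l=T^{-1/2}$, and let $\eta_l$ be small. The theorem bounds the average squared gradient by $\mathcal O(T^{-1/2})$, with a constant independent of $\sigma_g$. Returning a random iterate would give $T^\star=\mathcal O(\epsilon^{-4})$, contradicting Corollary 3.2 for $n\ge64m$.

The faulty step is near the end of their proof. It uses $\sum_{i\ne j}\|a_i-a_j\|^2\le2(n-1)\sum_i\|a_i\|^2$, whereas the left side equals $2n\sum_i\|a_i\|^2$ when $\sum_ia_i=0$. Theorem 3.1 shows that no change of momentum, schedule or server rule can restore the conclusion.

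## 4 Attaining the Exponent Six

### 4.1 Proposed Algorithm: Block-Trimmed Aggregation

Let $M=\binom nm$. At a fixed point $x$, the normalized aggregate is a noisy draw from $M$ equally likely values whose average is $\nabla f(x)$. The sample mean pays for heterogeneity because the observed frequencies are unequal. Sorting lets the server restore equal weights without knowing any labels.

**Algorithm 1 (Block-Trimmed Aggregation).** The inputs are $J,\gamma,\eta_l$ and an integer $\ell\ge16M$. Set $b=\ell^2$, $B=Mb$, $w=4M\ell$ and $x^{(0)}=0$. For $j=0,\dots,J-1$:

1. Run $B$ rounds at $x^{(j)}$ and store the aggregates $Y_t=\frac1{m\eta_lK}\sum_{i\in\mathcal S_t}\Delta^i_t$.
2. In each coordinate, sort the $B$ values and cut them into $M$ consecutive blocks of length $b$.
3. Discard the first $w$ and last $w$ values of every block. Average the rest to obtain that coordinate of $\hat g$.
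4. Set $x^{(j+1)}=x^{(j)}-\gamma\hat g/\|\hat g\|$, with $0/0=0$.

Return a uniformly random one of $x^{(0)},\dots,x^{(J-1)}$.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Let Assumptions 1–3 hold and $\mathcal N\ge1$. With suitable parameters, $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\ge2/3$ is achieved in the following numbers of rounds, with universal implied constants.*

*(a) Algorithm 1 uses $\mathcal O\Big(\mathcal NM^3\big(1+\frac{\sigma_l^4}{m^2K^2\epsilon^4}\big)\Big)$ rounds.*

*(b) With the sample mean as $\hat g$, it uses $\mathcal O\Big(\mathcal N\big(1+\frac{\sigma_l^2}{mK\epsilon^2}+\frac{\sigma_g^2}{m\epsilon^2}\big)\Big)$ rounds.*

*(c) If the server is also told $\mathcal S_t$, then $\mathcal O\Big(\mathcal N\big(M\log(2M)+\frac{\sigma_l^2}{mK\epsilon^2}\big)\Big)$ rounds suffice.*

Parts (b) and (c) use standard estimators and are included for comparison. In (a) and (c), $\sigma_g$ affects only how small $\eta_l$ must be.

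**Corollary 4.2 (Optimal Round Complexity).**

*(i) The least $\alpha$ such that $\sup_{\sigma_g}T^\star=\mathcal O(\epsilon^{-\alpha})$ for every fixed $L,F,\sigma_l,K,m,n$ is $\alpha=6$.*

*(ii) Under the conditions of Corollary 3.3, let $\sigma_g\ge\sigma_l/\sqrt K$, let $m$ be fixed and let $n\le\Lambda^{\mathcal O(1)}$. Then, up to powers of $\Lambda$,*
$$T^\star=\tilde\Theta\left(\min\left\{\frac{LF\sigma_g^2}{\epsilon^4},\ \frac{LF\sigma_l^4}{K^2\epsilon^6}\right\}\right).$$

*(iii) Under the conditions of Corollary 3.3, let $\max\{\sigma_l/\sqrt K,\sqrt m\,\epsilon\}\le\sigma_g\le\sigma_l^2/(K\epsilon)$. Then $T^\star$ equals $LF\sigma_g^2/(m\epsilon^4)$ within a factor $\mathcal O(\Lambda^4)$, with no further restriction on $m$ or $n$.*

**Remark 4.3 (When Do Local Steps Help?).** In the regime of (ii), increasing $K$ has no effect beyond logarithms until $K\approx\sigma_l^2/(\epsilon\sigma_g)$. Up to that point plain averaging is optimal. After it, the optimal number of rounds falls like $K^{-2}$.

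## 5 Conclusion

Hiding the participants raises the optimal heterogeneity-free exponent of FedOPT from 4 to 6. No server optimizer avoids this, and a trimming rule attains it.

Several questions remain open. For a fixed $n$, we determine the exponent only within $14/\lfloor n/(8m)\rfloor$, and we have not optimized the factor $M^3$. The lower bound uses high dimension, rare large noise and a common fixed $K$. It does not cover sub-Gaussian noise, a server that varies $K$, or clients that replace local SGD.

# Appendix

## A Organization of Appendix

Appendix B discusses related work. Appendix C proves the results of Section 3, and Appendix D proves those of Section 4.

## B Related Work

### B.1 Heterogeneity under Partial Participation

SCAFFOLD (Karimireddy et al. 2020) and FedVARP (Jhunjhunwala et al. 2022) remove the client-sampling variance using state attached to individual clients. Cheng et al. (2024) use momentum to dispense with heterogeneity assumptions under full participation, and add control variates for partial participation. Wang et al. (2026) analyze stateless FedAvg without bounded gradient dissimilarity. By Corollary 3.2, any $\epsilon^{-4}$ guarantee for FedAvg must account for heterogeneity through some other assumption or constant.

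### B.2 Finite Sums without Indices

This is the closest line of work. Arjevani (2017) proves an $\Omega(n^2)$ lower bound for finite sums with hidden indices, by a reduction from estimating the bias of a coin. Arjevani et al. (2020) match it up to logarithms by rounding the frequencies of repeated exact gradients. Section 3.1 builds on the coin reduction. Algorithm 1 replaces frequency rounding by trimming, since noisy gradients need not repeat.

### B.3 Nonconvex Lower Bounds

Hard functions that reveal random directions one after another are due, in this setting, to Carmon et al. (2020). Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ by revealing the informative part of the gradient with small probability, and our probes use that device. Patel et al. (2022) give lower bounds for distributed nonconvex problems with more general client algorithms. Fazla et al. (2026) treat noise of unbounded variance. We know of no earlier lower bound beyond $\epsilon^{-4}$ for a fixed number of smooth clients with uniformly bounded local variance.

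## C Proof of Theorem 3.1, Corollary 3.2 and Corollary 3.3

### C.1 The Hard Function

Put $\lambda=1/(5\rho)$. Let $U$ be a maximal subset of the unit ball of $\mathbb R^k$ with pairwise distances at least $5\lambda$. The balls of radius $1/\rho$ around its points cover the unit ball, so
$$|U|\ge\rho^k=\max\{\mathcal N,\Gamma\}.$$

Take integers $N\le|U|$ and $D$, to be chosen later, and fix distinct public *addresses* $s_1,\dots,s_N\in U$. The *secrets* are keys $u_1,\dots,u_N\in U$ and standard basis vectors $v_1,\dots,v_N\in\mathbb R^D$. The variable is $x=(z,y)$, where $z=(s,u)\in\mathbb R^k\times\mathbb R^k$ and $y=(y_1,\dots,y_N)\in(\mathbb R^D)^N$.

Fix a smooth nonincreasing $\theta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define
$$H(r)=\int_0^r(1-\theta(t))\,dt,$$
$$W(r)=-\int_r^\infty(1-\theta(2t/\lambda))\,\theta(t/3)\,dt,\qquad V(r)=-\int_r^\infty(1-\theta(16t))\,\theta(4t)\,dt.$$
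All three functions are nondecreasing and constant near 0. Moreover:

- $H=0$ on $[0,1]$, and $H'=1$ on $[2,\infty)$.
- $-6\le W\le0$, and $W'=1$ on $[\lambda,3]$.
- $-\frac12\le V\le0$, $V'=1$ on $[\frac18,\frac14]$, and $V=0$ on $[\frac12,\infty)$.

Let $a(y)\in[0,1]^N$ have entries $a_j=\theta(8\|y_j-v_j\|)$. For $\mathbf b\in\{0,1\}^N\setminus\{\mathbf 1\}$, let $j(\mathbf b)$ be the index of its first zero and put $\chi_{\mathbf b}(y)=\theta(5\|a(y)-\mathbf b\|)$. Set $\alpha_1=3(1+6\|\theta'\|_\infty/\lambda)$ and
$$\Psi_j=\alpha_1W(\|s-s_j\|)+\theta(\|u-u_j\|/\lambda)\,W(\|y_j-v_j\|).$$
With $\alpha_2$ chosen below, define $h=h_{\rm lock}+h_{\rm gate}+h_{\rm table}$ by
$$h_{\rm lock}(y)=\sum_j\big[H(\|y_j\|)+\alpha_2V(\|y_j-v_j\|)\big],\qquad h_{\rm gate}(z,y)=\sum_{\mathbf b\ne\mathbf 1}\chi_{\mathbf b}(y)\,\Psi_{j(\mathbf b)},$$
$$h_{\rm table}(z)=\alpha_1H(\|s\|)+H(\|u\|)+\sum_j\theta(\|s-s_j\|/\lambda)\,W(\|u-u_j\|).$$

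**Lemma C.1.** *There are a universal $C_1\ge1$ and a choice of $\alpha_2$, independent of the secrets, such that:*

*(a) $\|\nabla^2h\|\le C_1\rho^2$, $\ \|\nabla_zh\|\le C_1\rho$, $\ \|\nabla_yh_{\rm gate}\|\le C_1\rho$, and $h(0)-\inf h\le C_1\rho N$.*

*(b) If $\|\nabla h(x)\|<1/3$, then $\|y_j-v_j\|<1/8$ for every $j$.*

*Proof.* **Bounding the derivatives.** If $\varphi$ is constant on $[0,r_0]$, then $\varphi(\|\cdot\|)$ has gradient norm at most $\|\varphi'\|_\infty$ and Hessian norm at most $\max\{\|\varphi''\|_\infty,\|\varphi'\|_\infty/r_0\}$, in any dimension. Hence $\Psi_j$ has value and gradient $\mathcal O(\rho)$ and Hessian $\mathcal O(\rho^2)$.

The functions $a_j$ depend on disjoint blocks. So the Jacobian of $a$ has norm $\mathcal O(1)$, and $\|\sum_jt_j\nabla^2a_j\|=\mathcal O(\max_j|t_j|)$ for any reals $t_j$. By the chain rule, $\chi_{\mathbf b}$ has gradient and Hessian $\mathcal O(1)$.

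The supports of the $\chi_{\mathbf b}$ are disjoint, since each lies in $\{\|a-\mathbf b\|\le2/5\}$. The supports of the summands in $h_{\rm table}$ are also disjoint. Thus $h_{\rm gate}$ and $h_{\rm table}$ have gradient $\mathcal O(\rho)$ and Hessian $\mathcal O(\rho^2)$.

Let $C'$ be a universal constant with $\|\nabla h_{\rm gate}\|\le C'\rho$, and set $\alpha_2=1+C'\rho$. The Hessian of $h_{\rm lock}$ is block diagonal with norm $\mathcal O(\rho)$. Finally, $h(0)\le0$ and $h\ge-\alpha_2N/2-6\alpha_1-12$. This proves (a).

**Locating the stationary points.** Let $\|\xi_0\|\le1$, $\xi\ne\xi_0$ and $e=(\xi-\xi_0)/\|\xi-\xi_0\|$. We claim that
$$\partial_eH(\|\xi\|)\ge0,\qquad \partial_e\big[H(\|\xi\|)+W(\|\xi-\xi_0\|)\big]\ge\tfrac13\ \text{ if }\|\xi-\xi_0\|\ge\lambda.\tag{1}$$
For $\|\xi\|\ge1$ we have $\langle\xi,e\rangle/\|\xi\|\ge(\|\xi\|-1)/(\|\xi\|+1)$. This gives the first inequality, and also the second when $\|\xi\|\ge2$. When $\|\xi\|<2$, we have $\|\xi-\xi_0\|\le3$, so $W'=1$.

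Suppose $\|\nabla h(x)\|<1/3$, and write $r_j=\|y_j-v_j\|$. If $r_j\in[\frac18,\frac14]$, moving $y_j$ away from $v_j$ increases $h$ at rate at least $\alpha_2-C'\rho=1$, which is impossible. So $a$ is constant near $y$ and equals some $\mathbf b\in\{0,1\}^N$. If $\mathbf b=\mathbf 1$ we are done. Otherwise let $j=j(\mathbf b)$. Then $r_j>1/4$, and $h_{\rm gate}=\Psi_j$ near $x$.

1. If $\|s-s_j\|\ge\lambda$, then by (1), moving $s$ away from $s_j$ increases $h$ at rate at least $\alpha_1/3-6\|\theta'\|_\infty/\lambda=1$. Hence $\|s-s_j\|<\lambda$.
2. The terms that depend on $u$ are now $H(\|u\|)+W(\|u-u_j\|)+\theta(\|u-u_j\|/\lambda)W(r_j)$. The last is nondecreasing in $\|u-u_j\|$, because $\theta'\le0$ and $W\le0$. By (1), $\|u-u_j\|<\lambda$.
3. The terms that depend on $y_j$ are now $H(\|y_j\|)+W(r_j)+\alpha_2V(r_j)$, and $r_j>\lambda$. By (1), $\|\nabla h\|\ge1/3$, a contradiction. ∎

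### C.2 The Clients

Set
$$\delta=\frac{4C_1\rho^2\epsilon}{L},\qquad N=\left\lfloor\frac{\mathcal N}{16C_1^2\rho^3}\right\rfloor,\qquad D=2000(mKT+1),\qquad f(x)=4\epsilon\delta\,h(x/\delta).$$
By Lemma C.1, $f$ is $L$-smooth and $f(0)-\inf f\le F$. Write $\nabla_yf(x)=\psi(y)+\omega(x)$, where
$$\psi(y)=4\epsilon\nabla h_{\rm lock}(y/\delta),\qquad\omega(x)=4\epsilon\nabla_yh_{\rm gate}(x/\delta).$$
Both $\|\omega\|$ and $\|\nabla_zf\|$ are at most $\kappa\triangleq4C_1\rho\epsilon$. Put
$$q=\frac{1040\,C_1^2k^2\rho^2}{\Gamma},\qquad p=\frac qK,\qquad G=\frac{4k\kappa}{q},\qquad R=4k.$$
For large enough $C_0$, the hypotheses of Theorem 3.1 give
$$1\le N\le|U|,\qquad 64\le 1/q\le|U|,\qquad mq^2T\le N/2000.\tag{2}$$

Let $c_1,\dots,c_R$ be the vectors $\pm Ge_1,\dots,\pm Ge_{2k}$ in $\mathbb R^{2k}$. Give each client a *type* $r(i)\in\{1,\dots,R\}$, using each type $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$ times. With $\bar c=\frac1n\sum_ic_{r(i)}$, define
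$$f_i(x)=f(x)+(1-q)\langle c_{r(i)}-\bar c,\,z\rangle.$$
These functions average to $f$ and satisfy Assumption 1. Their global variance is at most $G^2\le\sigma_g^2$, so Assumption 3 holds.

Define a distribution on types by
$$\pi_x(r)=\frac1R\left(1+\frac{2k\langle c_r,\nabla_zf(x)\rangle}{qG^2}\right)\in\left[\frac1{2R},\frac3{2R}\right].$$
Since $\sum_rc_r=0$ and $\frac1R\sum_rc_rc_r^\top=\frac{G^2}{2k}I$, we have $\sum_r\pi_x(r)c_r=\nabla_zf(x)/q$.

At $x$, a client of type $r$ forms the vector $\big(c_r-(1-q)\bar c,\ \psi(y)\big)$ and then does one of three things.

- *Quiet*, with probability $1-2p$: it returns the vector unchanged.
- *Jump*, with probability $p$: it draws a destination $r'\sim\pi_x$ and adds $\big(K(c_{r'}-c_r),\,0\big)$.
- *Probe*, with probability $p$: it adds $\big(0,\,\omega(x)/p\big)$.

The added term has mean $(\nabla_zf-qc_r,\ \omega)$, so the oracle is unbiased for $\nabla f_i$. Its variance is at most
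$$4pK^2G^2+\frac{\kappa^2}{p}\le\frac{65Kk^2\kappa^2}{q}=K\epsilon^2\Gamma\le\sigma_l^2.$$
Thus Assumption 2 holds.

### C.3 The Information in One Round

Fix the secrets, the broadcast point and $\eta_l$. Call the $m$ positions in the shuffled list *slots*. They hold an ordered sample of clients drawn without replacement. Since $n\ge2mR$, conditionally on the types of any other slots, a slot has any given type with probability in
$$\left[\frac{n/R-m}{n},\ \frac{n/R+1}{n-m}\right]\subseteq\left[\frac1{2R},\frac2R\right].\tag{3}$$

Each slot has a *pattern* in $\{\text{quiet, jump, probe}\}^K$. The patterns are independent of one another and of the types. Call a slot *plain* if it has no probe and at most one jump, and *exposed* otherwise. The *apparent type* of a plain slot is its jump destination if it jumps, and its own type otherwise.

The update of a plain slot with apparent type $r'$ has $z$-part exactly $\eta_lK(c_{r'}-(1-q)\bar c)$. Its $y$-part comes from $K$ steps of $y\leftarrow y-\eta_l\psi(y)$, which do not involve the type. So the update does not show whether a jump occurred.

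The *record* of the round consists of:

1. the set of exposed slots, with their types and patterns;
2. the jump destinations in the exposed slots;
3. the apparent types of the plain slots.

Given what we fixed, the record determines all $m$ updates. Let $P$ be its law. Define a reference law $Q$ by making the destinations in part 2 independent and uniform, and by reporting the true types in part 3. The law $Q$ does not depend on the secrets, the broadcast point or $\eta_l$.

**Lemma C.2.** $\mathrm{KL}(P\|Q)\le801\,mq^2$.

*Proof.* We apply the chain rule. Part 1 has the same law under $P$ and $Q$.

**Bounding the exposed slots.** Reveal the destinations in order. Under $P$, each has conditional law $\pi_{x'}$ for some local iterate $x'$, so it contributes at most $\log\frac32\le\frac12$. A jump lies in an exposed slot only if another step of that slot is not quiet. The expected number of such jumps is at most $m\cdot Kp\cdot2Kp=2mq^2$. Part 2 therefore contributes at most $mq^2$.

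**Bounding the plain slots.** Condition on parts 1 and 2. Let $I_1,I_2,\dots$ be the true types of the plain slots and $A_1,A_2,\dots$ their apparent types. The $I_l$ are drawn without replacement from the $n'$ remaining clients, of which $n'_r$ have type $r$.

Each plain slot jumps independently with probability $\tilde q=q/(1-2p+q)\le2q$. Given its type, the destination law is an average of $K$ laws $\pi_{x'}$, so all its entries are at most $2/R$.

First, we claim that for $l'<l$,
$$\mathbb P(I_{l'}\ne A_{l'}\mid A_{<l})\le8\tilde q.\tag{4}$$
To see this, condition on the true and apparent types of all plain slots before $l$ other than $l'$. For any $r$, the event $\{A_{l'}=r\ne I_{l'}\}$ has probability at most $2\tilde q/R$. By (3), the event $\{A_{l'}=r=I_{l'}\}$ has probability at least $(1-\tilde q)/(2R)\ge1/(4R)$. Taking the ratio and averaging proves (4).

Let $P_l$ and $Q_l$ be the laws of $A_l$ given $A_{<l}$ under $P$ and $Q$. Let $\tilde P_l$ be the law of $I_l$ given $A_{<l}$ under $P$. Then
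$$Q_l(r)=\frac{n'_r-\#\{l'<l:A_{l'}=r\}}{n'-l+1},\qquad \tilde P_l(r)=\frac{n'_r-\mathbb E[\#\{l'<l:I_{l'}=r\}\mid A_{<l}]}{n'-l+1}.$$
By (4), $|\tilde P_l(r)-Q_l(r)|\le8\tilde qm/(n-m)\le8\tilde q/R$.

The law $P_l$ is a mixture of $\tilde P_l$, with weight $1-\tilde q$, and a destination law. Both have entries in $[0,2/R]$, so $|P_l(r)-\tilde P_l(r)|\le2\tilde q/R$. Since $Q_l(r)\ge1/(2R)$ by (3),
$$\mathrm{KL}(P_l\|Q_l)\le\sum_r\frac{(P_l(r)-Q_l(r))^2}{Q_l(r)}\le R\left(\frac{20q}{R}\right)^2 2R=800q^2.$$
Summing over at most $m$ plain slots completes the proof. ∎

### C.4 The Reference Experiment

Draw all secrets independently and uniformly, and independently of the server's seed. In the *real experiment* the server interacts with the clients. In the *reference experiment* the records are drawn i.i.d. from $Q$, and the server receives the updates that they determine.

In both experiments, $\hat x=(\hat z,\hat y)$ is the same function of the secrets, the seed and the records. Let $\mathcal E$ be the event that $\|\hat y_j/\delta-v_j\|<1/8$ for all $j$.

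**Lemma C.3.** $\mathbb P_{\rm ref}(\mathcal E)\le e^{-4N}$.

*Proof.* Condition on the seed and all records, which are independent of the secrets in this experiment. Let $Z$ be the total number of probes. The run is now a deterministic computation. It accesses the secrets only through at most $mKT$ evaluations of $\psi$, of which $Z$ are accompanied by an evaluation of $\omega$.

**Reducing to equality tests.** A *key test* asks whether $u_j$ equals a given element of $U$. A *vector test* asks whether $v_j$ equals a given basis vector. A positive answer reveals both $u_j$ and $v_j$, and index $j$ is never tested again. We work in the coordinates of $h$.

At most one basis vector lies within distance $1/2$ of $y_j$. Unless this vector is $v_j$, both $V(\|y_j-v_j\|)$ and $a_j$ vanish near $y_j$. So at most $N$ vector tests determine $\psi$, $a$ and the Jacobian of $a$ at a point.

To evaluate $\omega$, find the vector $\mathbf b\ne\mathbf 1$ with $\|a-\mathbf b\|\le2/5$. If there is none, then $\omega=0$. Otherwise put $j=j(\mathbf b)$. At most one element of $U$ lies within $2\lambda$ of $u$. If it is $u_j$, a key test reveals everything in $\Psi_j$. If not, then $\nabla_yh_{\rm gate}=\alpha_1W(\|s-s_j\|)\nabla\chi_{\mathbf b}(y)$, which is already known. So one key test suffices.

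Finish with at most $N$ vector tests on the output. In total there are at most $Z$ key tests and $Z'=N(mKT+1)$ vector tests. On $\mathcal E$, every index receives a positive test.

**Counting the successful secrets.** The answers are determined by the positions of the positive tests within each kind, together with the additional secret that each positive test reveals. If every index receives a positive test, the answers determine all the secrets. Splitting by the number $i$ of positive key tests, the conditional probability of $\mathcal E$ is at most
$$\frac1{(D|U|)^N}\sum_{i=0}^N\binom Zi D^i\binom{Z'}{N-i}|U|^{N-i}\le\frac1{N!}\left(\frac Z{|U|}+\frac{Z'}D\right)^N\le64^{-N}\exp\left(\frac{64Z}{|U|}+\frac{64N}{2000}\right).$$

Now $Z\sim\mathrm{Bin}(mKT,p)$. Using (2) and $e^t-1\le2t$ on $[0,1]$,
$$\mathbb E\,e^{64Z/|U|}\le\exp\big(128\,mqT/|U|\big)\le\exp\big(128\,mq^2T\big)\le e^{128N/2000}.$$
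Hence $\mathbb P_{\rm ref}(\mathcal E)\le64^{-N}e^{0.096N}\le e^{-4N}$. ∎

### C.5 Completing the Proofs

*Proof of Theorem 3.1.* Consider the joint law of the secrets, seed and records in each experiment. By the chain rule, Lemma C.2 and (2), the divergence of the real law from the reference law is at most $801mq^2T\le0.41N$. Data processing applied to the indicator of $\mathcal E$ gives
$$\mathbb P_{\rm real}(\mathcal E)\,\log\frac1{\mathbb P_{\rm ref}(\mathcal E)}\le0.41N+\log2.$$
By Lemma C.3, $\mathbb P_{\rm real}(\mathcal E)\le(0.41+\log2)/4<1/3$. The same bound therefore holds for some fixed choice of the secrets. Finally, $\|\nabla f(\hat x)\|\le\epsilon$ means $\|\nabla h(\hat x/\delta)\|\le1/4$, which implies $\mathcal E$ by Lemma C.1(b). ∎

*Proof of Corollary 3.2.* Here $\mathcal N$ and $\Gamma$ are $\Theta(\epsilon^{-2})$, so $\rho=\Theta(\epsilon^{-2/k})$. Since $k\ge4$, the conditions of Theorem 3.1 hold for small $\epsilon$, and $\mathcal N\Gamma^2/\rho^7=\Theta(\epsilon^{-6+14/k})$. ∎

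*Proof of Corollary 3.3.* Take $k=\Lambda$, so that $\rho\le e$. ∎

## D Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Put $\epsilon'=\epsilon/20$, $\gamma=\epsilon'/L$, $J=\lceil800\mathcal N\rceil$ and $\bar\sigma^2=\sigma_l^2/(mK)$. Each variant spends $B$ rounds per gradient estimate, and so $JB$ rounds in total.

**Reducing to estimation.** Suppose that at each iterate $x$, conditionally on the past,
$$\mathbb P\big(\|\hat g-\nabla f(x)\|\le\epsilon'\big)\ge3/4.\tag{5}$$
We use the standard argument for normalized steps (see Cutkosky and Mehta 2020). The inner product $\langle\nabla f(x),\hat g/\|\hat g\|\rangle$ is at least $\|\nabla f(x)\|-2\epsilon'$ on the event in (5), and is always at least $-\|\nabla f(x)\|$. Its expectation is thus at least $\frac12\|\nabla f(x)\|-2\epsilon'$. Smoothness and telescoping give
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2F}{\gamma J}+4\epsilon'+L\gamma\le0.3\,\epsilon.$$
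By Markov's inequality, it suffices to establish (5).

**Bounding the local drift.** Every iterate satisfies
$$\|\nabla f_i(x)\|\le G_0\triangleq\sqrt{2LF}+JL\gamma+\sqrt n\,\sigma_g.$$
Choose
$$\eta_l=\frac{\bar\sigma}{8KL\sqrt B\,(G_0+\sigma_l)}\le\frac1{8KL}.$$
Let $d_j$ be the root mean square displacement of a client after $j$ local steps. Then $d_{j+1}\le d_j+\eta_l(G_0+\sigma_l+Ld_j)$. Hence, for $j\le K$,
$$Ld_j\le2\eta_lKL(G_0+\sigma_l)\le\bar\sigma/\sqrt B.$$

Call the participant set $\mathcal S$ the *label* of a round. Write $Y=\mu_{\mathcal S}+\zeta$, where $\mu_{\mathcal S}=\frac1m\sum_{i\in\mathcal S}\nabla f_i(x)$. Given the label, $\zeta$ is the sum of a centered martingale average with second moment at most $\bar\sigma^2$ and a drift with second moment at most $\bar\sigma^2/B$. So for any $B'\le B$ independent rounds with prescribed labels,
$$\mathbb E\Big\|\sum_t\zeta_t\Big\|^2\le4B'\bar\sigma^2,\qquad\sum_t\mathbb E\|\zeta_t\|^2\le4B'\bar\sigma^2.\tag{6}$$

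**Bounding the block-trimmed error.** Let $B_{\mathcal S}$ be the number of rounds with label $\mathcal S$, and put $X=\frac12\sum_{\mathcal S}|B_{\mathcal S}-b|$. Each $B_{\mathcal S}$ has mean $b$ and variance at most $\ell^2$. Hence $\mathbb EX\le M\ell/2$ and $\mathbb P(X>w)\le1/8$.

For the analysis only, replace $X$ samples having surplus labels by fresh samples having deficient labels, choosing them from the labels alone. This gives a sample $Y'$, with errors $\zeta'$, in which each label occurs exactly $b$ times. The bounds (6) apply to it.

Fix a coordinate, and let $\mu_{(1)}\le\dots\le\mu_{(M)}$ be the sorted values of $\mu_{\mathcal S}$ in it. Their average is that coordinate of $\nabla f(x)$. Put $e_j=Y'_{(j)}-\mu_{(\lceil j/b\rceil)}$. Sorting preserves sums and, by the rearrangement inequality, does not increase the Euclidean distance between two lists. Thus, in this coordinate,
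$$\sum_je_j=\sum_t\zeta'_t,\qquad\sum_je_j^2\le\sum_t(\zeta'_t)^2.$$

Let $\mathcal I$ be the set of retained ranks. Then $|\mathcal I|=M(b-2w)\ge B/2$, because $\ell\ge16M$. If $X\le w$, the lists $Y$ and $Y'$ differ in at most $w$ entries, so
$$Y'_{(j-w)}\le Y_{(j)}\le Y'_{(j+w)}\qquad(j\in\mathcal I).$$
Each shifted set $\mathcal I\pm w$ contains exactly $b-2w$ ranks from every block. The error of $\hat g$ in this coordinate therefore lies between the averages of $e_j$ over $\mathcal I-w$ and over $\mathcal I+w$.

Each of these sets omits $2wM$ ranks. By Cauchy–Schwarz, the absolute error is at most
$$\frac2B\left(\Big|\sum_t\zeta'_t\Big|+\sqrt{2wM}\,\Big(\sum_t(\zeta'_t)^2\Big)^{1/2}\right).$$
The event $X\le w$ is the same for all coordinates. Squaring, summing over coordinates and using (6),
$$\mathbb E\big[\|\hat g-\nabla f(x)\|^2\,\mathbf 1\{X\le w\}\big]\le\frac{32(1+2wM)\bar\sigma^2}{B}\le\frac{384M\bar\sigma^2}{\ell}.$$
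Take $\ell=\lceil M\max\{16,\ 3072\,\bar\sigma^2/\epsilon'^2\}\rceil$. The right side is then at most $\epsilon'^2/8$, so (5) follows from Markov's inequality and $\mathbb P(X>w)\le1/8$. Since $B=M\ell^2$, this proves (a).

**Bounding the sample mean.** The variance of $\mu_{\mathcal S}$ is at most $\sigma_g^2/m$. By (6), the sample mean has mean squared error at most $(2\sigma_g^2/m+8\bar\sigma^2)/B$. Taking $B=\lceil(8\sigma_g^2/m+32\bar\sigma^2)/\epsilon'^2\rceil$ gives (5) and proves (b).

**Bounding the error with known labels.** Let $B=Mb$, with $b$ even and $b\ge8\log(8M)$. By the Chernoff and union bounds, every label occurs at least $b/2$ times with probability at least $7/8$. On this event, average the first $b/2$ samples of each label. By (6), the conditional mean squared error is at most $8\bar\sigma^2/B$. Requiring also $B\ge64\bar\sigma^2/\epsilon'^2$ gives (5) and proves (c). ∎

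*Proof of Corollary 4.2.* Part (i) follows from Theorem 4.1(a) and from Corollary 3.2 with $n/m$ arbitrarily large.

For (ii), the conditions give $1\le\sigma_l^2/(K\epsilon^2)\le\Gamma^2$. Apply Theorem 4.1(b) if $\Gamma=\sigma_g/\epsilon$, and Theorem 4.1(a) otherwise. In both cases $T^\star=\mathcal O(M^3\mathcal N\Gamma^2)$, and $M\le n^m=\Lambda^{\mathcal O(1)}$. Corollary 3.3 gives the lower bound.

For (iii), $\Gamma=\sigma_g/\epsilon$ and the last term of Theorem 4.1(b) dominates. That bound matches Corollary 3.3 within a factor $\mathcal O(\Lambda^4)$. ∎
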